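# Optimal error bounds for geometry-preserving prediction of differential equations on unknown manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the solutions of an ordinary differential equation (ODE) can be predicted when they lie on a $d$-dimensional manifold known only through $N$ samples. Huang, He, Harlim and Li (2025) bound the prediction error by the error $\epsilon$ of the learned vector field plus a geometric term. We show that their bound omits a time-discretization error, and we replace it with two stronger results. First, an explicit integrator of arbitrary order $p$ has error $O(\epsilon+\Delta t^p)$, with no geometric term, and stays near the manifold for all time. The point cloud may be a time series. Second, independent velocity samples from the invariant measure allow $\epsilon$ to be replaced by a quantity that is smaller, by a power of $N$, than the worst-case error of every vector field estimator. A matching lower bound determines the minimax prediction error up to constants, in every dimension and from noiseless data to noise of order one.

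## 1 Introduction

This paper concerns the prediction of a system $\dot x=f(x)$ whose solutions lie on an unknown $d$-dimensional manifold $M\subset\mathbb R^n$. A predictor built from data should follow the true solution over a finite horizon, and it should remain near $M$ afterwards.

Huang et al. (2025) learn a field $f_\epsilon$ and integrate it by Euler's method with a normal correction (Euler+NC). Their Theorem 3.1 assumes that $M$ is $C^{\ell+1}$ with $\ell\ge2$, that $f_\epsilon$ is Lipschitz with $\|f-f_\epsilon\|_{L^2(\mu)}=O(\epsilon)$, and that $N$ points are drawn independently from an invariant measure $\mu$ with density bounded above and below. It states that, with high probability,

$$\sqrt{\mathbb E_\mu|x_k-\hat x_k|^2}\le C\Big(\epsilon+\Delta t\,(\log N/N)^{\ell/d}\Big),\qquad k\Delta t=T. \tag{1}$$

This estimate is first order in time, needs independent points, and leaves open whether $\epsilon$ is the right measure of prediction error. It also needs a correction, because Euler+NC has a discretization error that persists as $N\to\infty$ (Section 3.1).

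**Contribution.** Theorem 3.1 removes the geometric term. It gives the bound $C(\epsilon+\Delta t^p)$ for any sufficiently dense point cloud, at every order $p$ that the smoothness of the true trajectories permits. For independent points, all iterates stay within $C(\log N/N)^{(\ell+1)/d}$ of $M$.

Theorem 3.2 improves the term $\epsilon$ when $f$ has $\ell$ derivatives and velocities are observed with noise of size $\sigma\in[0,1]$. Theorem 3.3 shows that the resulting rate is optimal for all $d$, $\ell$ and $\sigma$. The extreme cases are as follows.

| | Lower bound for $\epsilon$ | Minimax prediction error |
|---|---|---|
| $\sigma=0,\ d\ne2$ | $N^{-\ell/d}$ | $N^{-\frac{\ell}{d}\cdot\frac{2\ell+d}{2\ell+d-1}}$ |
| $\sigma=0,\ d=2$ | $N^{-\ell/2}$ | $(N^{\ell+1}\log N)^{-\ell/(2\ell+1)}$ |
| $\sigma>0$ fixed | $N^{-\ell/(2\ell+d)}$ | $N^{-\ell/(2\ell+d-1)}$ |

The sampling density need not be continuous. Invariance of $\mu$ takes the place of smoothness.

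**Paper organization.** Section 2 constructs the estimators. Section 3 gives the counterexample to (1), the integrators and the theorems. Section 4 compares them with earlier work, and Section 5 concludes. The appendices contain the proofs.

## 2 Estimating the geometry and the dynamics

Fix integers $1\le d<n$ and $\ell\ge2$. Balls $B(x,r)$ are closed and Euclidean, $d_H$ is the Hausdorff distance, and $\mathrm{pr}_E$ is the orthogonal projection onto $E$. The $W^{k,\infty}$ norm is the largest essential supremum of the derivatives of orders $0,\dots,k$.

**Assumption 2.1.** $M\subset B(0,L)$ is a compact $d$-dimensional submanifold without boundary. For each $z\in M$ there is a map $G_z:T_zM\cap B(0,r_0)\to(T_zM)^\perp$ with $G_z(0)=0$, $DG_z(0)=0$ and $\|G_z\|_{C^{\ell+1}}\le L$, such that the image of $\iota_z(u)=z+u+G_z(u)$ lies in $M$ and contains $M\cap B(z,r_0)$.

Every compact $C^{\ell+1}$ submanifold without boundary satisfies this for some $r_0$ and $L$. Let $\mathcal F$ be the set of maps $F:\mathbb R^n\to\mathbb R^n$ with $\|F\|_{W^{\ell,\infty}}\le L$.

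**Assumption 2.2.** The field $f\in\mathcal F$ is tangent to $M$. Its flow $\phi_t$ preserves a probability measure $\mu$ on $M$ whose density lies in $[q_{\min},q_{\max}]\subset(0,\infty)$. The data are i.i.d. pairs $(X_i,Y_i)$ with

$$X_i\sim\mu,\qquad \mathbb E[Y_i\mid X_i]=f(X_i),\qquad |Y_i-f(X_i)|\le\sigma\le1 .$$

Constants $c,C,N_0$ depend only on $d,n,\ell,L,r_0,q_{\min},q_{\max}$ and the horizon $T$. The estimators may use these parameters and $\sigma$. Put $h_0=N^{-1/d}$ and

$$\Lambda=\begin{cases}\log\big(e+\min\{N,h_0^\ell/\sigma\}\big),&d=2,\\ 1,&d\ne2,\end{cases}$$

with $1/0=\infty$. Define two bandwidths $h,w$ and two rates by

$$h^{2\ell+d}=\frac{\sigma^2+h_0^{2\ell}}N,\qquad w^{2\ell+d-1}=\frac{\sigma^2+h_0^{2\ell}/\Lambda}N,\qquad \epsilon_N=h^\ell,\qquad r_N=w^\ell. \tag{2}$$

In particular, $r_N\le\epsilon_N^{\,1+1/(2\ell+d-1)}$.

### 2.1 Polynomial patches

Let $X\subset M$ be any finite set whose fill distance $\sup_{z\in M}\operatorname{dist}(z,X)$ is at most $\bar h$. For each $X_i\in X$, choose a $d$-dimensional subspace $E_i$ and a polynomial $G_i:E_i\to E_i^\perp$ whose homogeneous terms have degrees $2,\dots,\ell$ and norms at most $L$. Choose them to minimize the maximum of $|F_i|$ over $X\cap B(X_i,\bar h/c_0)$, where

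$$F_i(z)=\mathrm{pr}_{E_i^\perp}(z-X_i)-G_i\big(\mathrm{pr}_{E_i}(z-X_i)\big)$$

and $c_0$ is the constant of Lemma A.1. Set

$$\hat M=\bigcup_i\{X_i+u+G_i(u):u\in E_i,\ |u|\le\bar h\}.$$

This is a variant of the estimator of Aamari and Levrard (2019). We need the following deterministic form of their bound.

**Lemma 2.1.** *Under Assumption 2.1, if $\bar h\le c$, then $d_H(\hat M,M)\le\delta:=C\bar h^{\ell+1}$ and $\|\mathrm{pr}_{E_i}-\mathrm{pr}_{T_{X_i}M}\|\le C\bar h^\ell$.*

See Appendix A for the proof.

### 2.2 A pilot vector field

Under Assumption 2.2 we use four independent batches. To simplify notation, each has size $N$. Splitting one sample in four changes (2) only by bounded factors.

From the first batch, build $\hat M$ with $\bar h=C_1(\log N/N)^{1/d}$, where $C_1$ is a large constant. From the same batch, take as $f_\epsilon$ any $F\in\mathcal F$ such that, for every $i$ and every ball $\mathcal B$,

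$$|Y_i-F(X_i)|\le\sigma,\qquad \Big|\sum_{X_i\in\mathcal B}(Y_i-F(X_i))\Big|\le C_1\sigma\sqrt{\#\{i:X_i\in\mathcal B\}\log N}. \tag{3}$$

Set $f_\epsilon=0$ if there is none. For $\sigma=0$, condition (3) is interpolation. All these choices are made in compact sets and can be made measurably. Write $g=f-f_\epsilon$, and let $\psi_t$ be the flow of $f_\epsilon$.

### 2.3 Averaging the residuals along the flow

Fix an initial state $x\in M$. The pilot error enters the trajectory through

$$R_t(x)=\int_0^tg(\phi_sx)\,ds .$$

We estimate this integral with a kernel supported in $B(x,w)$. For small $\sigma$ that ball usually contains no sample. However, $\phi_{-s}X_i$ has law $\mu$ for every $s$, so every sample whose backward orbit crosses the ball can be used.

For a function $H$ and a batch $b$, define the averages over that batch

$$m^b_s[H]=\frac1N\sum_iH(\psi_{-s}X_i),\qquad \nu^b_s[H]=\frac1N\sum_iH(\psi_{-s}X_i)\,\big(Y_i-f_\epsilon(X_i)\big).$$

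Let the columns of $U$ be an orthonormal basis of $E_i$, where $X_i$ is the first-batch point nearest to $x$. Let $P_\rho(z)$ be the vector of monomials of degree at most $\ell-1$ in $U^\top(z-x)/\rho$, and let $\chi_\rho(z)=\rho^{-d}(1-|z-x|/\rho)_+$. Put

$$\hat A_\rho=\int_0^1m_s^2[\chi_\rho P_\rho P_\rho^\top]\,ds,\qquad K_\rho=\chi_\rho P_\rho^\top\hat A_\rho^{-1}P_\rho(x).$$

We set $K_\rho=0$ unless $\hat A_\rho\succeq c_1I$, where $c_1>0$ is fixed in Appendix B.2. The estimator is

$$\hat R_t=\int_0^t\nu_s^3[K_w]\,ds, \tag{4}$$

except when $d=2$ and $\sigma\le h_0^\ell/2$. In that case, close pairs of samples carry additional information on logarithmically many scales. Put

$$\gamma=\frac1{8\ell+4},\qquad J=\big\lfloor\log_2\min\{N^\gamma,h_0^\ell/\sigma\}\big\rfloor,\qquad \rho_j=2^{-j}h_0,\qquad W=\frac1J\sum_{j=1}^JK_{\rho_j},$$

and use

$$\hat R_t=\int_0^t\Big(\nu_s^3[K_w]\,m_s^4[W]+\big(1-m_s^3[K_w]\big)\,\nu_s^4[W]\Big)ds. \tag{5}$$

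The flow $\psi$ and these integrals involve only known functions, and we treat them as computed exactly.

## 3 Geometry-preserving time integrators

Write $t_k=k\Delta t$ and $x_k=\phi_{t_k}x$, with $0<\Delta t\le1$.

### 3.1 A motivating example

Take the example of Huang et al. on the unit circle, $\dot\theta=a(\theta)=\frac32-\cos\theta$, with $d\mu\propto d\theta/a$ and $f_\epsilon=f$. One Euler+NC step is $x+\Delta t f(x)$ plus a vector orthogonal to the estimated unit tangent $\hat{\mathbf t}$. Whatever that vector is,

$$|x_1-\hat x_1|\ge\big|\hat{\mathbf t}\cdot(x_1-x-\Delta t f(x))\big|.$$

As $N\to\infty$, the estimated tangents converge uniformly in probability (their Appendix D.2). The right side therefore tends to

$$\big|\sin(\theta(\Delta t)-\theta)-\Delta t\,a(\theta)\big|=\tfrac12|aa'|(\theta)\,\Delta t^2+O(\Delta t^3).$$

For a small fixed $T=\Delta t$, this has positive $L^2(\mu)$ norm, whereas the right side of (1) tends to zero. So (1) is false as stated. Its proof identifies the flow with the exponential map in their equation (28), which omits the tangential acceleration.

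A higher order must therefore come from the time step itself. The geometric correction then only has to avoid adding error.

### 3.2 Collocation with a thresholded correction

Fix $p\ge1$ and nodes $s_j=(j-1)/p$, $1\le j\le p$. Let $\alpha_{ij}$ and $\beta_j$ be the integrals of the $j$th Lagrange polynomial over $[0,s_i]$ and $[0,1]$. Define the explicit step $S$ by

$$y_i^0=y,\qquad y_i^{m+1}=y+\Delta t\sum_j\alpha_{ij}f_\epsilon(y_j^m),\qquad S(y)=y+\Delta t\sum_j\beta_jf_\epsilon(y_j^{p-1}).$$

For $p=1$ this is Euler's method. Given a compact set $\hat M$ and a tolerance $\delta$, let

$$\Pi(y)=\begin{cases}y,&\operatorname{dist}(y,\hat M)\le3\delta,\\ \text{a point of }\hat M\text{ nearest to }y,&\text{otherwise.}\end{cases}$$

The first integrator needs only a field $f_\epsilon$ and a point cloud:

$$\hat x_0=x,\qquad \hat x_{k+1}=\Pi(S(\hat x_k)). \tag{6}$$

The second takes $p=\ell$ and uses all the estimators of Section 2:

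$$u_0=x,\qquad u_{k+1}=S(u_k)+\hat R_{t_{k+1}}-\hat R_{t_k},\qquad \hat x_k=\Pi(u_k). \tag{7}$$

### 3.3 Convergence theory

The first result is deterministic and does not use Assumptions 2.1 and 2.2.

**Theorem 3.1.** *Let $M\subset\mathbb R^n$ be any compact invariant set of $\dot x=f(x)$, with an invariant probability measure $\mu$. Suppose that $f|_M$ and $f_\epsilon:\mathbb R^n\to\mathbb R^n$ are $L$-Lipschitz and that $\|f-f_\epsilon\|_{L^2(\mu)}\le\epsilon$. Suppose also that $t\mapsto f(\phi_tx)$ has $W^{p,\infty}$ norm at most $L$ for all $x\in M$. If $d_H(\hat M,M)\le\delta$, then (6) satisfies*

$$\sqrt{\mathbb E_\mu\max_{t_k\le T}|x_k-\hat x_k|^2}\le C(p,L,T)\,(\epsilon+\Delta t^p),\qquad \sup_{x\in M}\,\sup_{k\ge0}\operatorname{dist}(\hat x_k,M)\le4\delta .$$

See Appendix B.1 for the proof. For $p=1$ the condition on trajectories follows from the Lipschitz condition, after enlarging $L$. Higher orders need no further smoothness of $f_\epsilon$. Once $\Delta t^{p-1}\le(\log N/N)^{\ell/d}$, the theorem recovers the bound claimed in (1).

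By Lemma 2.1, any point cloud with small fill distance $\bar h$ gives $\delta=C\bar h^{\ell+1}$, whether or not its points are independent. Independent points give $\delta=C(\log N/N)^{(\ell+1)/d}$ with probability at least $1-1/N$.

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold, and let $N\ge N_0$. For every $x\in M$ with $f(x)\ne0$, the integrator (7) satisfies*

$$\max_{t_k\le T}\sqrt{\mathbb E|x_k-\hat x_k|^2}\le C\Big(\frac{r_N}{\sqrt{|f(x)|}}+\Delta t^\ell\Big),$$

*where the expectation is over the data. With probability at least $1-1/N$, all outputs, for all $x\in M$ and $k\ge0$, lie within $C(\log N/N)^{(\ell+1)/d}$ of $M$.*

See Appendix B.2 for the proof. Averaging over $x\sim\mu$ gives $O(r_N+\Delta t^\ell)$ whenever $\int|f|^{-1}d\mu<\infty$. This holds if $f$ has no zeros on $M$, or if $d\ge2$ and its zeros are nondegenerate.

**Theorem 3.3.** *Fix $T>0$. Let $L,q_{\max}$ be sufficiently large and $r_0,q_{\min}$ sufficiently small, in terms of $d,n,\ell,T$. Let $\mathcal P_\sigma$ be the class of models that satisfy Assumptions 2.1 and 2.2 and $\int|f|^{-1}d\mu\le L$. For all $N\ge N_0$ and $\sigma\in[0,1]$,*

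$$c\,r_N\le\inf_{\hat\phi}\sup_{\mathcal P_\sigma}\sqrt{\mathbb E\|\hat\phi-\phi_T\|^2_{L^2(\mu)}}\le C\,r_N,\qquad \inf_{\hat f}\sup_{\mathcal P_\sigma}\sqrt{\mathbb E\|\hat f-f\|^2_{L^2(\mu)}}\ge c\,\epsilon_N .$$

*The infima run over all estimators based on $N$ observations. The lower bounds hold even if $M$ is revealed to the estimator.*

See Appendix B.3 for the proof. Since $r_N\le\epsilon_N^{1+1/(2\ell+d-1)}$, a bound that contains the term $\epsilon$, as (1) does, cannot give the optimal rate with any method of learning the field.

## 4 Related work

Earlier work falls into two groups. The first concerns integration near a manifold. Projection methods for known manifolds are classical (Hairer et al., 2006), and Hangelbroek et al. (2025) analyze high-order Runge–Kutta schemes with a given retraction. Hauptmann et al. (2026) study first-order gradient descent on a point cloud, with errors that depend on the sampling accuracy. Sober and Levin (2020) and Aamari and Levrard (2019) obtain the manifold approximation order of Lemma 2.1. Our step $S$ is a standard iterated collocation method (van der Houwen and Sommeijer, 1990), and projecting only beyond a tolerance is a familiar practical device. The additional ingredient in Theorem 3.1 is inequality (8), which prevents the error in $\hat M$ from accumulating.

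The second group concerns statistical estimation. Koltchinskii et al. (2007) showed that an integral curve of a noisy field can be estimated faster than the field, at rate $N^{-2/(d+3)}$ under uniform Euclidean sampling. Sakhanenko (2011) proved minimax bounds in that model. The closest result on manifolds is by Chang et al. (2026). For passive sampling they obtain the same rate on a known manifold, with a $C^5$ field and density, nondegenerate noise, and a curve that does not return to itself. They also treat actively chosen locations, which we do not. Chen and Gao (2025) give the minimax rate for integrals of a regression function over submanifolds, which is $N^{-\ell/(2\ell+d-1)}$ for a curve. Schötz (2026) estimates the field itself from noisy trajectories.

The exponent for fixed noise is therefore known in these other models. To our knowledge, the rates for small and zero noise in dimensions $d\ge2$ are new, as is their attainment on an unknown manifold with a rough invariant density.

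Several tools are borrowed. Correcting a pilot by averaged residuals is the control variate idea of Bakhvalov (1959). Our rate for $d=1$ is the corresponding integration rate, whose dependence on noise is studied by Blanchet et al. (2023). Condition (3) is a multiresolution constraint as in Davies and Kovac (2001). Formula (5) is in the spirit of the second-order corrections of Robins et al. (2008). Lemma B.4 is a variant of the van Trees inequality (Gill and Levit, 1995).

## 5 Conclusions

Keeping a learned trajectory near an unknown manifold need not add to the order of its error. With velocity samples from the invariant measure, the optimal prediction error is $r_N$, which is polynomially smaller than the best worst-case error for the field.

Theorem 3.2 is a statistical result. It assumes independent samples, exact positions, bounded velocity noise and known class parameters. We have not analyzed its computational cost or tested it numerically. Extending it to a single time series remains open.

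## A Local polynomial approximation of the manifold

We begin with a standard norming argument.

**Lemma A.1.** *There are $c_0\in(0,\frac14]$, $r_1>0$ and an integer $m$ with the following property. For $z\in M$ and $0<\rho\le r_1$, there are $m$ balls $\mathcal B_j\subset B(z,\rho)$ of radius $c_0\rho$, centered on $M$, such that*

$$\sup_{|u|\le\rho}\Big(|F\circ\iota_z(u)|+\rho\,|D(F\circ\iota_z)(u)|\Big)\le C\Big(\max_j\Big|\int F\,d\nu_j\Big|+\rho^k\|F\|_{W^{k,\infty}(B(z,1))}\Big)$$

*for $k\in\{\ell,\ell+1\}$, all $\mathbb R^n$-valued maps $F$, and all probability measures $\nu_j$ on $M\cap\mathcal B_j$.*

*Proof.* Identify $T_zM$ with $\mathbb R^d$. Fix points $u_1,\dots,u_m\in B(0,\frac12)$ that determine polynomials of degree at most $\ell$. For such polynomials, $\|Q\|_{C^1(B(0,1))}\le C_2\max_j|Q(u_j)|$. Take $c_0=\min\{\frac14,\frac1{2C_2}\}$.

Replacing $Q(u_j)$ by any average over $B(u_j,c_0)$ changes it by at most $c_0\|Q\|_{C^1}$. So the inequality holds for these averages, with constant $2C_2$.

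Let $\mathcal B_j=B(\iota_z(\rho u_j),c_0\rho)$, which lies in $B(z,\rho)$ if $r_1$ is small. Every point of $M\cap\mathcal B_j$ equals $\iota_z(\rho u)$ for some $u\in B(u_j,c_0)$. Apply the averaged inequality to the Taylor polynomial of degree $k-1$ of $u\mapsto F(\iota_z(\rho u))$. The remainder has $C^1$ norm at most $C\rho^k\|F\|_{W^{k,\infty}}$. ∎

*Proof of Lemma 2.1.* Put $\rho=\bar h/c_0$ and $\iota=\iota_{X_i}$. The true tangent space and the Taylor polynomial of $G_{X_i}$ are admissible. Hence the minimizer satisfies $|F_i|\le C\rho^{\ell+1}$ on $X\cap B(X_i,\rho)$.

Each $\mathcal B_j$ contains a point of $X$. Lemma A.1 with point masses gives

$$\sup_{|u|\le\rho}|F_i(\iota(u))|\le C\rho^{\ell+1},\qquad \big\|\mathrm{pr}_{E_i^\perp}|_{T_{X_i}M}\big\|=|D(F_i\circ\iota)(0)|\le C\rho^\ell .$$

The second bound is the claim about tangent spaces.

Every $z\in M$ is within $\bar h$ of some $X_i$, and then $z-F_i(z)\in\hat M$. Conversely, consider $u\mapsto\mathrm{pr}_{E_i}(\iota(u)-X_i)$ on $|u|\le\rho$. It is the sum of a linear map whose inverse has norm at most $1+C\rho$ and a $C\rho$-Lipschitz map vanishing at $0$. By the contraction principle, its image contains the ball of radius $\rho/2\ge\bar h$. So every point of the $i$th patch equals $z-F_i(z)$ for some $z=\iota(u)$ with $|u|\le\rho$. This proves both halves of the Hausdorff bound. ∎

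## B Proofs

### B.1 Proof of Theorem 3.1

**Lemma B.1.** *If $d_H(\hat M,M)\le\delta$, then for all $y\in\mathbb R^n$ and $x\in M$ we have $\operatorname{dist}(\Pi y,M)\le4\delta$ and*

$$|\Pi y-x|+3\operatorname{dist}(\Pi y,M)\le|y-x|+3\operatorname{dist}(y,M). \tag{8}$$

*Proof.* Let $D=\operatorname{dist}(y,\hat M)$. Both claims are immediate if $D\le3\delta$. Otherwise $\operatorname{dist}(\Pi y,M)\le\delta$, and the left side of (8) is at most $|y-x|+D+3\delta$. The right side is at least $|y-x|+3D-3\delta$, which is larger. ∎

This proves the second claim of the theorem. For the first, write $\tau=\Delta t$ and $g=f-f_\epsilon$. Constants here depend only on $p,L,T$.

For $x\in M$ put $x^j=\phi_{s_j\tau}x$ and $G(x)=\sum_j|g(x^j)|$. Polynomial interpolation of $t\mapsto f(\phi_tx)$ gives

$$x^i=x+\tau\sum_j\alpha_{ij}f(x^j)+O(\tau^{p+1}),\qquad \phi_\tau x=x+\tau\sum_j\beta_jf(x^j)+O(\tau^{p+1}).$$

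Let $e_m=\max_j|y_j^m-x^j|$. Then $e_0\le|y-x|+L\tau$ and $e_{m+1}\le|y-x|+C\tau(e_m+G(x)+\tau^p)$. By induction, $e_{p-1}\le C(|y-x|+\tau G(x)+\tau^p)$. Therefore

$$\Big|S(y)-y-\tau\sum_j\beta_jf_\epsilon(x^j)\Big|\le C\tau\big(|y-x|+\tau G(x)+\tau^p\big), \tag{9}$$

and consequently

$$|S(y)-y-(\phi_\tau x-x)|\le C\tau\big(|y-x|+G(x)+\tau^p\big). \tag{10}$$

Let $z\in M$ be nearest to $y$, so that $|z-x|\le2|y-x|$. By Gronwall's inequality, $\phi_\tau z-z$ and $\phi_\tau x-x$ differ by at most $C\tau|y-x|$. Thus (10) also gives

$$\operatorname{dist}(S(y),M)\le|S(y)-\phi_\tau z|\le\operatorname{dist}(y,M)+C\tau\big(|y-x|+G(x)+\tau^p\big).$$

Set $V_k=|\hat x_k-x_k|+3\operatorname{dist}(\hat x_k,M)$. The last two estimates and (8) give

$$V_{k+1}\le(1+C\tau)V_k+C\tau\big(G(x_k)+\tau^p\big),\qquad V_0=0.$$

Hence $\max_{t_k\le T}V_k\le C\tau\sum_{t_{k+1}\le T}(G(x_k)+\tau^p)$. Invariance gives $\|G\circ\phi_{t_k}\|_{L^2(\mu)}\le p\epsilon$, and Minkowski's inequality completes the proof. ∎

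### B.2 Proof of Theorem 3.2

We may assume $T\ge1$. Put $v=|f(x)|\le L$. The assumptions give $cr^d\le\mu(B(z,r))\le Cr^d$ for $z\in M$ and $r\le r_1$.

**The good event.** Let $\Omega$ be the event that $f$ satisfies (3) and that each ball $B(z,r)$ with $z\in M$ and $\bar h\le r\le r_1$ contains at least $cNr^d$ first-batch points. For $C_1$ large,

$$\mathbb P(\Omega^c)\le N^{-8d-4\ell}. \tag{11}$$

Indeed, balls cut out at most $(N+1)^{n+1}$ subsets of $N$ points. The first property then follows from Hoeffding's inequality, conditionally on the positions. The second follows from Chernoff's bound over an $\bar h/4$-net and dyadic radii.

On $\Omega$, Lemmas 2.1 and B.1 prove the claim about the distance to $M$. Write $\mathbb E_\Omega[\cdot]=\mathbb E[\mathbf 1_\Omega\,\cdot\,]$.

**Lemma B.2.** *On $\Omega$, $\sup_M|g|\le\eta:=C(h\log N)^\ell$. For each $z\in M$,*

$$\mathbb E_\Omega|g(z)|^2\le C(\sigma^2+h_0^{2\ell}).$$

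*If $\sigma\le h_0^\ell$, then $D(z):=h_0^{\ell-1}+\operatorname{Lip}\big(g|_{M\cap B(z,e^{LT}h_0)}\big)$ satisfies $\mathbb E_\Omega D(z)^2\le Ch_0^{2\ell-2}$.*

*Proof.* Apply Lemma A.1 to $g$ with $\rho=C_1h\log N/c_0$, taking $\nu_j$ uniform on the samples in $\mathcal B_j$. Both $f$ and $f_\epsilon$ satisfy (3), so

$$\Big|\int g\,d\nu_j\Big|\le C\sigma\sqrt{\frac{\log N}{N\rho^d}}\le\frac{C\sigma}{\sqrt{Nh^d}}\le Ch^\ell .$$

This proves the uniform bound.

Next, let $\rho$ be the smallest radius $2^je^{LT}h_0$, $j\ge0$, at which all the balls of Lemma A.1 contain a sample. It exists on $\Omega$, and $\mathbb P(\Omega,\ \rho>2^je^{LT}h_0)\le C\exp(-c2^{jd})$. Thus all moments of $\rho/h_0$ under $\mathbb E_\Omega$ are bounded.

Since $|g(X_i)|\le2\sigma$, Lemma A.1 with point masses gives $|g(z)|\le C(\sigma+\rho^\ell)$ and $D(z)\le C(\sigma/\rho+\rho^{\ell-1})$. Taking second moments finishes the proof. ∎

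By (2), $h^{1+1/(2\ell)}/\Lambda\le w\le h$ and $h_0\le h\le(2/N)^{1/(2\ell+d)}$. Since $\ell\ge2$, we have $(\ell+1)(1+\frac1{2\ell})<2\ell$ and $\ell+\frac12<\frac{\ell^2}{\ell-1}$. Hence, for large $N$ and uniformly in $\sigma$,

$$\eta=o(w),\qquad \eta^2/w\le w^\ell,\qquad \eta^{\ell/(\ell-1)}\le w^\ell,\qquad w\ge h_0^2. \tag{12}$$

**Lemma B.3.** *For $z\in M$ and $r>0$, the set $\{s\in[0,T]:\phi_{-s}z\in B(x,r)\}$ has measure at most $Cr/v$.*

*Proof.* The claim is trivial if $r\ge v/(4L)$. Otherwise, consider a time interval of length $1/(6L)$ during which the orbit visits $B(x,r)$. At the visit, $|f-f(x)|\le v/4$. By Gronwall's inequality, $f$ changes along the orbit by at most $(e^{1/6}-1)\frac54v<v/4$ during the interval.

The coordinate in the direction of $f(x)$ is therefore monotone, with speed at least $v/2$. So the orbit spends time at most $4r/v$ in the ball during this interval. Summing over a partition of $[0,T]$ proves the claim. ∎

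**Proposition B.1.** *For $t\le T$, $\ \mathbb E_\Omega|\hat R_t-R_t(x)|^2\le Cw^{2\ell}/v$.*

*Proof.* We work on $\Omega$, with $w\le\rho\le h$. Write $\langle H\rangle=\int H\,d\mu$, $R=R_t$, $K=K_w$ and $I_\rho=\rho^{-d}\mathbf 1_{B(x,2\rho)}$. The variance of a vector means the trace of its covariance.

*Step 1: transported averages.* Let $H$ be supported in $B(x,\rho)$, with $|H|\le C\rho^{-d}$ and $\operatorname{Lip}H\le C\rho^{-d-1}$. The kernel $K_\rho$ and the entries of $\chi_\rho P_\rho P_\rho^\top$ have these properties.

Gronwall's inequality gives $|\psi_{-s}z-\phi_{-s}z|\le C\eta\le\rho$ for $z\in M$ and $s\le T$. Hence

$$|H(\psi_{-s}z)|\le CI_\rho(\phi_{-s}z),\qquad |H(\psi_{-s}z)-H(\phi_{-s}z)|\le C\frac\eta\rho I_\rho(\phi_{-s}z). \tag{13}$$

Condition on the first batch and on $H$, and let $b$ be a batch independent of both. Invariance of $\mu$ gives

$$\mathbb E\,m_s^b[H]=\langle H\rangle+O(\eta/\rho),\qquad \mathbb E\,\nu_s^b[H]=\langle H\,g\circ\phi_s\rangle+O(\eta^2/\rho). \tag{14}$$

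By Lemma B.3, $\int_0^TI_\rho(\phi_{-s}z)\,ds\le C/(\rho^{d-1}v)$. Apply this to one factor of the squared time integral, and use invariance on the other. This yields

$$\operatorname{Var}\int_0^1m_s^b[H]\,ds\le\frac C{N\rho^{d-1}v},\qquad \operatorname{Var}\int_0^t\nu_s^b[H]\,ds\le\frac{C\,\Gamma_\rho}{N\rho^{d-1}v}, \tag{15}$$

where $\Gamma_\rho=\int_0^T\langle I_\rho(\sigma^2+|g\circ\phi_s|^2)\rangle\,ds$. Lemma B.2 gives $\mathbb E_\Omega\Gamma_\rho\le C(\sigma^2+h_0^{2\ell})$.

*Step 2: the kernel.* By Lemma 2.1, $\|UU^\top-\mathrm{pr}_{T_xM}\|\le C\bar h$. So $z\mapsto U^\top(z-x)$ is a chart of $M$ on a neighborhood of $x$ of fixed size, and its inverse is bounded in $C^{\ell+1}$.

The image of $\chi_\rho\mu$ under $U^\top(z-x)/\rho$ dominates a constant multiple of Lebesgue measure on $B(0,\frac14)$. Thus $A_\rho:=\langle\chi_\rho P_\rho P_\rho^\top\rangle\succeq2c_1I$ for some constant $c_1>0$. This is the constant used in Section 2.3.

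The kernel $K_\rho^*=\chi_\rho P_\rho^\top A_\rho^{-1}P_\rho(x)$ satisfies $\langle K_\rho^*P_\rho\rangle=P_\rho(x)$. The variational equations bound the derivatives of $\phi_s$ of orders $1,\dots,\ell$, so $\|R\|_{W^{\ell,\infty}}\le C$. Taylor's theorem in the chart then gives

$$\langle K_\rho^*\rangle=1,\qquad |\langle K_\rho^*R\rangle-R(x)|\le C\rho^\ell. \tag{16}$$

Let $a_\rho=\|\hat A_\rho-A_\rho\|$. Then

$$|K_\rho-K_\rho^*|\le Ca_\rho I_\rho,\qquad \mathbb E[a_\rho^2\mid\text{batch }1]\le C\Big(\frac{\eta^2}{\rho^2}+\frac1{N\rho^{d-1}v}\Big). \tag{17}$$

The first bound follows from the resolvent identity if $\hat A_\rho\succeq c_1I$, and from $a_\rho\ge c_1$ otherwise. The second follows from (14) and (15).

*Step 3: the estimator (4).* In this case $\Lambda\le C$. Given batches 1 and 2, equations (14), (16) and (17) bound the bias by

$$C\big(w^\ell+\eta^2/w+a_w\langle I_w|R|\rangle\big).$$

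Moreover, $\langle I_w|R|\rangle^2\le C\min\{\eta^2,\Gamma_w\}$. Together with (15) and (17), this gives

$$\mathbb E_\Omega|\hat R_t-R(x)|^2\le C\Big(w^{2\ell}+\frac{\eta^4}{w^2}+\frac{\sigma^2+h_0^{2\ell}}{Nw^{d-1}v}\Big).$$

By (2) and (12), the right side is at most $Cw^{2\ell}/v$.

*Step 4: the variance of (5).* Now $d=2$, $N=h_0^{-2}$, $h\le Ch_0$ and $J\asymp\Lambda$. By (2), $w\le Ch_0N^{-2\gamma}$. The definition of $J$ therefore gives

$$\rho_J\ge cN^\gamma w,\qquad \sigma\le h_0^{\ell-1}\rho_J,\qquad \mathcal V:=\frac{h_0^{2\ell}}{NJwv}\le\frac{Cw^{2\ell}}v. \tag{18}$$

Put $D_s=D(\phi_sx)$ and $\bar D^2=\int_0^TD_s^2\,ds$, so that $\mathbb E_\Omega\bar D^2\le Ch_0^{2\ell-2}$. The function $\bar I=\sum_{j=1}^J\rho_jI_{\rho_j}$ satisfies

$$\langle\bar I\rangle\le Ch_0,\qquad \langle\bar I^2\rangle\le C\sum_{j,j'}2^{-|j-j'|}\le CJ,\qquad \int_0^T\bar I(\phi_{-s}z)\,ds\le\frac{CJ}v. \tag{19}$$

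Condition on batches 1 and 2. For an observation $X$ in batch 3 and an observation $X'$ in batch 4, with residuals $\varrho=Y-f_\epsilon(X)$ and $\varrho'=Y'-f_\epsilon(X')$, let

$$Z=(\varrho-\varrho')\int_0^tK(\psi_{-s}X)\,W(\psi_{-s}X')\,ds .$$

Then (5) is the average of $Z$ over the $N^2$ pairs, plus $\int_0^t\nu_s^4[W]\,ds$. By (15) and convexity, the expected variance of this last term is at most $Ch_0^{2\ell}/(N\rho_Jv)\le C\mathcal V$.

If $I_w(\phi_{-s}X)\,I_{\rho_j}(\phi_{-s}X')\ne0$, then both $X$ and $X'$ lie in $B(\phi_sx,2e^{LT}\rho_j)$. By (18), this implies $|\varrho-\varrho'|\le C\rho_jD_s$. So (13) gives

$$|Z|\le\frac CJ\int_0^TD_s\,I_w(\phi_{-s}X)\,\bar I(\phi_{-s}X')\,ds .$$

Independence, invariance, (19) and the Cauchy–Schwarz inequality in $s$ now give

$$\mathbb E|Z|^2\le\frac{C\bar D^2}{Jwv},\qquad \mathbb E\big|\mathbb E[Z\mid X,Y]\big|^2\le\frac{Ch_0^2\bar D^2}{J^2wv},\qquad \mathbb E\big|\mathbb E[Z\mid X',Y']\big|^2\le\frac{Ch_0\bar D^2}{Jv}.$$

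The Cauchy–Schwarz weight is $I_w(\phi_{-s}X)\,ds$ for the first two bounds and $\bar I(\phi_{-s}X')\,ds$ for the third.

The variance of the average over pairs is at most $N^{-2}$ times the first quantity plus $N^{-1}$ times the other two. Since $N^{-1}=h_0^2$ and $w\le h_0$, this is at most $Ch_0^2\bar D^2/(NJwv)$. Its expectation is at most $C\mathcal V$.

*Step 5: the bias of (5).* Put $\tilde R=R-R(x)$. By (14) and the independence of batches 3 and 4, the conditional bias equals

$$(\langle W\rangle-1)R(x)+\langle W\rangle\langle K\tilde R\rangle+(1-\langle K\rangle)\langle W\tilde R\rangle+O(\eta^2/w).$$

The first term is at most $C\eta J^{-1}\sum_ja_{\rho_j}$. By (17), its mean square is at most $C\eta^4/w^2+C\eta^2/(N\rho_Jv)$. This is at most $C(w^{2\ell}+\mathcal V)$, because the factor $N^\gamma$ in (18) absorbs the logarithms.

On $M\cap B(x,h_0)$ we have $|\tilde R(z)|\le C\bar D|z-x|$. Hence

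$$|\langle K\tilde R\rangle|\le Cw^\ell+Ca_ww\bar D,\qquad |\langle W\tilde R\rangle|\le Ch_0\bar D/J,\qquad |1-\langle K\rangle|\le Ca_w .$$

Since $|\langle W\rangle|\le C$ and $w\le Ch_0/J$, the second and third terms total at most $Cw^\ell+Ca_wh_0\bar D/J$. By (17) and (12), their mean square is also at most $C(w^{2\ell}+\mathcal V)$. The last bound in (18) finishes the proof. ∎

**Completion of the proof.** The function $s\mapsto f_\epsilon(\phi_sx)$ is bounded in $W^{\ell,\infty}$. So on $\Omega$, estimate (9) with $p=\ell$ gives

$$\Big|S(u_k)-u_k-\int_{t_k}^{t_{k+1}}f_\epsilon(\phi_sx)\,ds\Big|\le C\tau\big(|u_k-x_k|+\tau\eta+\tau^\ell\big).$$

Since $x_k=x+\int_0^{t_k}f_\epsilon(\phi_sx)\,ds+R_{t_k}(x)$, summing (7) yields

$$|u_k-x_k|\le|\hat R_{t_k}-R_{t_k}(x)|+C(\tau\eta+\tau^\ell)+C\tau\sum_{j<k}|u_j-x_j| .$$

Young's inequality and (12) give $\tau\eta\le\tau^\ell+w^\ell$. Taking $L^2$ norms and applying Proposition B.1 and the discrete Gronwall inequality, we get

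$$\sqrt{\mathbb E_\Omega|u_k-x_k|^2}\le C\big(w^\ell/\sqrt v+\tau^\ell\big).$$

By (8), $|\hat x_k-x_k|\le4|u_k-x_k|$ on $\Omega$.

Off $\Omega$, the kernels still satisfy $|K_\rho|\le C\rho^{-d}$, while $f_\epsilon$ and $\hat M$ are bounded. So the error is at most $Cw^{-2d}$. By (11) and $w\ge N^{-2}$, this event contributes at most $Cw^{2\ell}$ to the mean square error. ∎

### B.3 Proof of Theorem 3.3

The upper bound follows from Theorem 3.2 with $\Delta t\le w$ and $T/\Delta t$ an integer.

For the lower bounds, fix a smooth embedding of $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ in $\mathbb R^{d+1}\subset\mathbb R^n$. We work in torus coordinates, which changes distances, densities and norms by bounded factors. A cutoff in a tubular neighborhood extends fields to $\mathbb R^n$. Projecting $\hat\phi$ onto the torus at most doubles its error. We take $T=1$, since dividing the fields by $T$ gives the general case.

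**The models.** Let $q$ be smooth, with $\|q\|_{C^\ell}\le C$ and $\|q-1\|_\infty=o(1)$. Set

$$f=\frac{e_1}q,\qquad d\mu=\frac{q\,dx}{\int q},\qquad Y_i=y_ie_1,\qquad y_i=\frac1{q(X_i)}+c_2\sigma\zeta_i,$$

where $c_2>0$ is small. The measure $\mu$ is invariant because $\operatorname{div}(qf)=0$.

The function $q$ will depend affinely on finitely many parameters. Let $\omega$ collect these parameters and the $\zeta_i$. Under the prior $\pi$, its coordinates are independent with density $\pi_0(t)\propto(1-t^2)^4$ on $[-1,1]$. Each $q$ then defines a model in $\mathcal P_\sigma$. The function $\lambda=(\log\pi_0)'$ has mean zero, and $\lambda^2$ and $|\lambda'|$ have finite means. Write $\mathcal L$ for the density of $X=(X_1,\dots,X_N)$ given $\omega$. Expectations below include the prior.

**Reduction to the period.** Write $x=(x_1,x')$. The orbit of $x$ has period $\mathcal T(x)=\int_0^1q(s,x')\,ds$, so

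$$\phi_1x=\phi_{1-\mathcal T(x)}\,x=x+(1-\mathcal T(x))(1+o(1))\,e_1 .$$

Given $\hat\phi$, let $1-\hat{\mathcal T}(x)\in[-\frac12,\frac12)$ be the first coordinate of $\hat\phi(x)-x$. Then

$$|\hat{\mathcal T}-\mathcal T|\le C|\hat\phi-\phi_1|+o(1)\,|\mathcal T-1| .$$

In Cases 1–3 below, $\mathbb E\|\mathcal T-1\|_2^2\le Cr_N^2$. It therefore suffices to prove that every estimator satisfies

$$\mathbb E\|\hat{\mathcal T}-\mathcal T\|_2^2\ge cr_N^2. \tag{20}$$

We do this by finding directions in parameter space that change the period and leave the observations fixed.

**Lemma B.4.** *Let $V(\omega,X)$ be a bounded measurable vector field that is smooth and divergence-free in $\omega$. Write $\partial_V=V\cdot\nabla_\omega$.*

*(a) If $\partial_Vy_i=0$ for all $i$, then every smooth $\vartheta(\omega)$ and every estimator $\hat\vartheta(X,y)$ satisfy*

$$\mathbb E(\hat\vartheta-\vartheta)^2\cdot\mathbb E\big(\partial_V\log(\pi\mathcal L)\big)^2\ge(\mathbb E\,\partial_V\vartheta)^2 .$$

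*(b) If $V$ does not depend on $\omega$, then*

$$\mathbb E(\partial_V\log\pi)^2\le C\sum_j\sup_\omega\mathbb E[V_j^2\mid\omega]+\mathbb E(\partial_V\log\mathcal L)^2 .$$

*Proof.* Integration by parts in $\omega$ gives $\mathbb E[F\,\partial_V\log(\pi\mathcal L)]=-\mathbb E\,\partial_VF$ for the two functions $F$ used below. The boundary terms vanish by the choice of $\pi_0$.

For (a), we may assume that $\hat\vartheta$ is smooth, by density in $L^2$ of the law of the data. Take $F=\hat\vartheta-\vartheta$, note that $\partial_V\hat\vartheta=0$, and apply the Cauchy–Schwarz inequality.

For (b), take $F=\partial_V\log\pi$. Then

$$\mathbb EF^2=-\mathbb E\sum_jV_j^2\lambda'(\omega_j)-\mathbb E[F\,\partial_V\log\mathcal L].$$

Condition on $\omega$ in the first term, and use $2|ab|\le a^2+b^2$ in the second. ∎

We call $\partial_V\log(\pi\mathcal L)$ the score.

For $d\ge2$, fix a nonzero smooth function $b$ with mean zero and compact support in $(0,1)^{d-1}$. Let $1/\bar w=\lceil1/w\rceil$, and put $b_k(x)=\bar w^\ell b(x'/\bar w-k)$ for the cells $k$ of the corresponding grid. These functions have disjoint supports, and

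$$N\int b_k^2\asymp\sigma^2+h_0^{2\ell}/\Lambda,\qquad \sum_k\int b_k^2\asymp r_N^2. \tag{21}$$

In Cases 1 and 2 we will have $\mathcal T=1+\sum_k\theta_kb_k$. By Bessel's inequality, (20) follows if every estimator of each $\theta_k$ has mean square error at least $c$.

**Case 1: $d\ge2$ and $\sigma\ge h_0^\ell$.** Take $q=1+\sum_k\theta_kb_k$, and fix $k$. Let $V$ have $\theta_k$-component $1$ and $\zeta_i$-components

$$V_{\zeta_i}=\frac{b_k(X_i)}{c_2\sigma\,q(X_i)^2}, \tag{22}$$

with all other components zero. This field is divergence-free, and $\partial_Vy_i=0$. The score is

$$\lambda(\theta_k)+\sum_iV_{\zeta_i}\lambda(\zeta_i)+\sum_i\frac{b_k(X_i)}{q(X_i)} .$$

Given $\theta$, each sum has independent centered terms. By (21), the second moment of the score is at most $C+C(\sigma^{-2}+1)N\int b_k^2\le C$. Lemma B.4(a) proves the claim.

**Case 2: $d\ge2$ and $\sigma<h_0^\ell$.** Here (21) gives $N\int b_k^2\le Ch_0^{2\ell}/\Lambda$. We hide $b_k$ with random perturbations at the scale of the sample spacing.

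*The prior.* Choose $h_1$ with $1/h_1$ an integer and $Nh_1^d\in[\kappa/2,\kappa]$, where $\kappa$ is a small constant. Let $\varphi$ be smooth, compactly supported in $(-1,1)^d$, and equal to $1$ on $[-\frac12,\frac12]^d$. For a point $z$ of the grid $h_1\mathbb Z^d/\mathbb Z^d$ and a polynomial $Q$, put

$$\Psi_z[Q](x)=(\varphi Q)\Big(\frac{x-z}{h_1}\Big)-(\varphi Q)\Big(\frac{x+e_1/2-z}{h_1}\Big),$$

with differences represented in $[-\frac12,\frac12)^d$. This function integrates to zero along every orbit. Take

$$q=1+\sum_k\theta_kb_k+h_1^\ell\sum_z\sum_{|\alpha|\le N}\xi_{z\alpha}\,\Psi_z[(u/2)^\alpha].$$

The supports of the $\Psi_z$ have bounded overlap, and $\sum_\alpha(1+|\alpha|)^\ell2^{-|\alpha|}<\infty$. Hence $\|q\|_{C^\ell}\le C$ and $\|q-1\|_\infty=o(1)$. Also $\int q=1$.

*Neighbors.* Let $z(i)$ be the grid point nearest to $X_i$, and put $u_i=(X_i-z(i))/h_1$. Call $j\ne i$ a neighbor of $i$ if one of the points $(X_j-z(i))/h_1$ and $(X_j+e_1/2-z(i))/h_1$ lies in $(-1,1)^d$. Denote that point by $u_{ij}$, and let $n_i$ be the number of neighbors. Given $\omega$ and $X_i$, the indices $j$ behave independently, and each $u_{ij}$ has sub-probability density at most $4\kappa/N$.

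Put $t_*=\max\{\sigma/h_0^\ell,N^{-2}\}$. Call $i$ crowded if $|u_{ij}-u_i|<t_*$ for some neighbor $j$. This has conditional probability at most $Ct_*^d$.

Give polynomials the submultiplicative norm $\|\sum_\alpha Q_\alpha u^\alpha\|=\sum_\alpha4^{|\alpha|}|Q_\alpha|$.

*Claim.* For each uncrowded $i$ there is a polynomial $Q_i$ of degree at most $N$, with $Q_i(u_i)=1$ and $Q_i(u_{ij})=0$ for all neighbors $j$, such that

$$\mathbb E\big[2^{n_i}\|Q_i\|^2\,\mathbf 1_{\{i\text{ uncrowded}\}}\mid\omega,X_i\big]\le C\Lambda. \tag{23}$$

For each neighbor there is an affine function equal to $1$ at $u_i$ and $0$ at $u_{ij}$, with norm at most $C/|u_{ij}-u_i|$. If $d\ge3$, let $Q_i$ be the product of these functions. Since $|u|^{-2}$ is locally integrable, the left side of (23) is at most $(1+C\kappa/N)^N\le C$.

If $d=2$ and $n_i\le1$, the same choice contributes at most $C\log(e/t_*)$. If $d=2$ and $n_i\ge2$, let $\delta_1\le\delta_2<3$ be the distances from $u_i$ to its two nearest neighbors, and let $\beta$ be the angle they subtend at $u_i$. The line through these two neighbors is at distance at least $\delta_1|\sin\beta|/2$ from $u_i$. We may replace their two factors by one affine function vanishing on that line. The better of the two choices has squared norm at most

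$$C\delta_1^{-2}\min\{\delta_2^{-2},|\sin\beta|^{-2}\}\le C\delta_1^{-2}\delta_2^{-3/2}|\sin\beta|^{-1/2}.$$

All other neighbors are at distance at least $\delta_2$. Integrating over the other indices gives a factor of at most

$$\big(1+C\kappa N^{-1}\log(3/\delta_2)\big)^N\le(3/\delta_2)^{1/4}$$

if $\kappa$ is small. Summing over the at most $N^2$ choices of the two nearest neighbors, the contribution is at most

$$C\int_{t_*}^3\frac{d\delta_1}{\delta_1}\int_0^3\delta_2^{-3/4}\,d\delta_2\int_0^{2\pi}|\sin\beta|^{-1/2}\,d\beta\le C\log(e/t_*)\le C\Lambda .$$

This proves (23). In all cases, $\|Q_i\|\le(C/t_*)^N$.

*The direction.* Fix $k$. If $\sigma/h_0^\ell\ge N^{-2}$, let $\mathcal G$ be the whole sample space. Otherwise, let $\mathcal G$ be the event that no index is crowded. In both cases $\mathbb P(\mathcal G)\ge\frac12$ for large $N$.

Set $V=0$ off $\mathcal G$. On $\mathcal G$, let the $\theta_k$-component be $1$, and use (22) for the crowded indices only. Choose the $\xi$-components, denoted $V^\xi$, as

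$$V_{z\alpha}=-h_1^{-\ell}\,2^{|\alpha|}\sum_{i\text{ uncrowded},\ z(i)=z}b_k(X_i)\,(Q_i)_\alpha .$$

All other components are zero. On $\mathcal G$, $\partial_{V^\xi}q(X_i)$ equals $-b_k(X_i)$ if $i$ is uncrowded, and $0$ otherwise. Hence $\partial_Vy_i=0$ for all $i$. The field $V$ is bounded and divergence-free, and $\mathbb E\,\partial_V\theta_k\ge\frac12$.

*The score.* It has four parts, and we bound their second moments.

The $\theta_k$-part contributes at most $C$. Because the $\zeta_i$ are independent of everything else, the $\zeta$-part contributes at most

$$C\sigma^{-2}t_*^d\,N\int b_k^2\le C$$

when $t_*=\sigma/h_0^\ell$. Otherwise that part is zero.

Both $|\partial_V\log\mathcal L|$ and $|\partial_{V^\xi}\log\mathcal L|$ are at most $2\sum_i|b_k(X_i)|$. By (12), the second moment of this sum is at most

$$CN\int b_k^2+C\Big(N\int|b_k|\Big)^2\le Ch_0^{2\ell}+Ch_0^{4\ell}w^{-2\ell}\le C .$$

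For the $\xi$-part, indices with the same $z(i)$ are neighbors of one another, and $1+n_i\le2^{n_i}$. So the Cauchy–Schwarz inequality gives

$$V_{z\alpha}^2\le4^{-|\alpha|}h_1^{-2\ell}\sum_{i\text{ uncrowded},\ z(i)=z}2^{n_i}\,b_k(X_i)^2\,\|Q_i\|^2 .$$

By (23), $\mathbb E[V_{z\alpha}^2\mid\omega]$ is at most $C4^{-|\alpha|}h_0^{-2\ell}\Lambda N$ times the integral of $b_k^2$ over the cell of $z$, uniformly in $\omega$. Therefore

$$\sum_{z,\alpha}\sup_\omega\mathbb E[V_{z\alpha}^2\mid\omega]\le Ch_0^{-2\ell}\Lambda N\int b_k^2\le C .$$

Lemma B.4(b), applied to $V^\xi$, bounds the $\xi$-part by $C$. Lemma B.4(a) now gives $\mathbb E(\hat\theta_k-\theta_k)^2\ge c$.

**Case 3: $d=1$.** Here $r_N^2=(\sigma^2+N^{-2\ell})/N$.

If $\sigma\ge N^{-\ell}$, take $q=1+\theta r_N$. The positions are then uniform, so $\partial_V\log\mathcal L=0$. The direction of Case 1, with $r_N$ in place of $b_k$, has a score with second moment at most $C+CNr_N^2/\sigma^2\le C$. This gives (20).

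If $\sigma<N^{-\ell}$, take $q=1+N^{-\ell}\sum_{k=0}^{N-1}\theta_kb(Nx-k)$, where $b\ge0$ is a smooth bump in $(0,1)$ with integral $1$. Then $\mathbb E(\mathcal T-1)^2\le N^{-2\ell-1}$. Let the $\theta_k$-component of $V$ be $1$ if the $k$th cell contains no sample, and let all other components be zero.

Each cell is empty with probability at least $c$, so $\mathbb E\,\partial_V\mathcal T\ge cN^{-\ell}$. Also $\partial_Vy_i=0$ and $|\partial_V\log\mathcal L|=N\,\partial_V\mathcal T/\mathcal T\le2$. By Lemma B.4(b), the score has second moment at most $CN$. Part (a) gives a mean square error of at least $cN^{-2\ell-1}$, which is (20).

**The vector field.** Take $q=1+\sum_k\theta_kb_k$, where the $b_k$ are now rescaled mean-zero bumps in all $d$ variables. They have height comparable to $h^\ell$ and are supported in the cubes of side $1/\lceil1/h\rceil$. Then

$$N\int b_k^2\asymp\sigma^2+h_0^{2\ell},\qquad \sum_k\int b_k^2\asymp\epsilon_N^2 .$$

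If $\sigma\ge h_0^\ell$, the argument of Case 1 applies unchanged. Otherwise $h\asymp h_0$, and the $k$th cube is empty with probability at least $c$. Take the indicator of that event as the $\theta_k$-component of $V$, with all other components zero. The score is then at most $|\lambda(\theta_k)|$ in absolute value.

In both cases Lemma B.4(a) gives $\mathbb E(\hat\theta_k-\theta_k)^2\ge c$. By Bessel's inequality, every estimator of $q$ has mean square $L^2$ error at least $c\epsilon_N^2$. An estimator of $f=e_1/q$ yields one of $q$ by clipping its first torus component to $[\frac12,2]$ and taking the reciprocal. This increases the error by at most a constant factor, which proves the last claim of the theorem. ∎
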